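# On the Proof of the Mixup Regularization Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup trains a model on random convex combinations of labeled examples. Carratino, Cissé, Jenatton and Vert showed that its risk is an empirical risk on shrunk data with centered noise, and that the quadratic approximation of this risk carries four explicit penalties. We give a shorter, self-contained proof of both theorems. A reflection symmetry gives the first. Written in centered coordinates, the noise is a sum of two orthogonal terms, so its covariance can be read off. The second theorem is then the expansion of one squared Euclidean norm. The same argument handles singular covariances and singular loss Hessians, as the cross-entropy loss requires.

## 1 Introduction

Training on noisy data is a classical way to regularize a model. Its effect is usually identified by expanding the loss to second order and averaging over the noise. This was done for additive noise by Bishop (1995), and for dropout by Wager et al. (2013) and Wei et al. (2020).

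Mixup (Zhang et al., 2018; Tokozume et al., 2018) does not fit this scheme directly, since each synthetic example has two parents and its label moves together with its input. Carratino et al. (2022) overcame this with two theorems. The first rewrites Mixup exactly as empirical risk minimization (ERM) on shrunk and perturbed data. The second, which relies on a covariance lemma, identifies the resulting penalties.

We reprove all three statements without assuming any of them. Specifically:

- We derive the exact rewriting from the symmetry of a function of one real variable.
- We obtain the mean of the noise and all its covariance blocks from one orthogonal decomposition.
- We reduce the penalty formula to $\|U+V\|^2-\|V\|^2=\|U\|^2+2\langle U,V\rangle$. This also shows what happens when the matrices in the formula are not invertible.

| Statement | Carratino et al. (2022) | This paper |
|---|---|---|
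| Theorem 1 | Rebuild the mixing weight from two truncated Beta variables and a Bernoulli variable, reflect one of them, and reindex | Use $\varphi(t)=\varphi(1-t)$ |
| Lemma 2 | Expand a three-term noise in raw coordinates, compute the mixed moments and regroup, for each block | Add the covariances of two orthogonal terms, for all blocks at once |
| Theorem 3 | Substitute into an auxiliary identity in four matrices | Expand $\lVert U+V\rVert_F^2$ |

*Table 1: The steps needed by the two proofs.*

Section 2 fixes the setting. Sections 3 and 4 state the exact and the quadratic results, and Section 5 discusses earlier work and the hypotheses. Appendix A contains the proofs.

## 2 Notation and setting

**Notation.** Let $[n]=\{1,\dots,n\}$. For matrices, put $\langle P,Q\rangle=\operatorname{Tr}(P^\top Q)$, $\|P\|_F^2=\langle P,P\rangle$ and $\|P\|_Z^2=\operatorname{Tr}(P^\top ZP)$. The pseudoinverse $Z^+$ of a symmetric matrix $Z$ is obtained by inverting its nonzero eigenvalues, so $ZZ^+$ is the orthogonal projector onto the range of $Z$. We write $\nabla f$ for the Jacobian of $f$, so gradients are row vectors. For a row vector $w$, we put $w\nabla^2f=\sum_k w_k\nabla^2f_k$.

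**Learning problem.** The data are $n$ pairs $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R^c$, each viewed as one column vector. Their mean is $\bar z=(\bar x,\bar y)$, and the centered data are
$$v_i=z_i-\bar z .$$
A model $f$ maps inputs to $\mathbb R^c$ and is scored by a loss $\ell(y,u)$. We write $G(x,y)=\ell(y,f(x))$. The usual losses are:

- the squared error $\frac12\|y-u\|^2$;
- the logistic loss $\log(1+e^u)-yu$, for $c=1$;
- the cross-entropy $\log\sum_k e^{u_k}-y^\top u$, for labels whose coordinates sum to one.

**Mixup.** Let $\alpha>0$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. The Mixup risk, which we assume to be well defined, is
$$\mathcal E^{\rm Mixup}(f)=\frac1{n^2}\sum_{i,j=1}^n\mathbb E_\lambda\, G\big(\lambda z_i+(1-\lambda)z_j\big).\tag{1}$$

## 3 Mixup as ERM on shrunk and perturbed data

The first theorem turns the sum over pairs in (1) into a sum over single examples.

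**Theorem 1** (Carratino et al., 2022). *Let $\theta$ follow the $\mathrm{Beta}(\alpha,\alpha)$ law truncated to $[\frac12,1]$, with mean $\bar\theta$. Let $j$ be uniform on $[n]$ and independent of $\theta$. For $i\in[n]$, define*
$$\tilde z_i=(\tilde x_i,\tilde y_i)=\bar z+\bar\theta(z_i-\bar z),\tag{2}$$
$$\zeta_i=(\delta_i,\varepsilon_i)=(\theta-\bar\theta)z_i+(1-\theta)z_j-(1-\bar\theta)\bar z.\tag{3}$$
*Then $\mathbb E\zeta_i=0$, and for every model $f$,*
$$\mathcal E^{\rm Mixup}(f)=\frac1n\sum_{i=1}^n\mathbb E_{\theta,j}\,\ell\big(\tilde y_i+\varepsilon_i,\,f(\tilde x_i+\delta_i)\big).\tag{4}$$

The three coefficients in (3) sum to zero, so we may subtract $\bar z$ from each of the three points. This leaves
$$\zeta_i=(\theta-\bar\theta)\,v_i+(1-\theta)\,v_j .\tag{5}$$
The first term is the fluctuation of the weight, and the second is the fluctuation of the partner. Everything we need about the moments of the noise follows from (5).

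## 4 The penalties induced by Mixup

The two terms of (5) are dependent, but they are orthogonal. This determines the covariance.

**Lemma 2** (Carratino et al., 2022). *Let $\sigma^2=\operatorname{Var}\theta$ and $\gamma^2=\mathbb E(1-\theta)^2=\sigma^2+(1-\bar\theta)^2$. Let $\Sigma_{\tilde z\tilde z}=\frac1n\sum_k(\tilde z_k-\bar z)(\tilde z_k-\bar z)^\top$. Then*
$$\mathbb E\,\zeta_i\zeta_i^\top=\frac{\sigma^2(\tilde z_i-\bar z)(\tilde z_i-\bar z)^\top+\gamma^2\Sigma_{\tilde z\tilde z}}{\bar\theta^2}
=:\begin{pmatrix}\Sigma^{(i)}_{\tilde x\tilde x}&\Sigma^{(i)}_{\tilde x\tilde y}\\ \Sigma^{(i)}_{\tilde y\tilde x}&\Sigma^{(i)}_{\tilde y\tilde y}\end{pmatrix}.\tag{6}$$

From now on $\ell$ is twice continuously differentiable and $f$ is twice differentiable. We write $\ell_i,\nabla_u\ell_i,\dots$ for the loss and its derivatives at $(\tilde y_i,f(\tilde x_i))$, and abbreviate
$$D_i=\nabla f(\tilde x_i),\qquad H_i=\nabla^2_{uu}\ell_i,\qquad A_i=\Sigma^{(i)}_{\tilde x\tilde x},\qquad B_i=\nabla^2_{uy}\ell_i\,\Sigma^{(i)}_{\tilde y\tilde x}.$$
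The approximate Mixup risk is defined as $\mathcal E_Q^{\rm Mixup}(f)=\frac1n\sum_i\mathbb E\,Q_i(\delta_i,\varepsilon_i)$, where $Q_i$ is the second-order Taylor polynomial of $G$ at $\tilde z_i$:
$$\begin{aligned}
Q_i(\delta,\varepsilon)={}&\ell_i+\nabla_y\ell_i\,\varepsilon+\nabla_u\ell_i\,D_i\delta\\
&+\tfrac12\big\langle\delta\delta^\top,\nabla_u\ell_i\nabla^2f(\tilde x_i)\big\rangle+\tfrac12\big\langle\varepsilon\varepsilon^\top,\nabla^2_{yy}\ell_i\big\rangle\\
&+\tfrac12\big\langle\delta\delta^\top,D_i^\top H_iD_i\big\rangle+\big\langle\varepsilon\delta^\top,\nabla^2_{yu}\ell_i\,D_i\big\rangle .
\end{aligned}\tag{7}$$

**Theorem 3** (Carratino et al., 2022). *Suppose that every $H_i$ and $A_i$ is positive definite, so that the expressions below are defined, and let $J^{(i)}=-H_i^{-1}B_iA_i^{-1}$. Then*
$$\mathcal E_Q^{\rm Mixup}(f)=\frac1n\sum_{i=1}^n\ell\big(\tilde y_i,f(\tilde x_i)\big)+R_1(f)+R_2(f)+R_3(f)+R_4(f),\tag{8}$$
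*where*
$$\begin{aligned}
R_1(f)&=\frac1{2n}\sum_{i=1}^n\big\|(D_i-J^{(i)})^\top H_i^{1/2}\big\|^2_{A_i},&
R_2(f)&=\frac1{2n}\sum_{i=1}^n\big\langle A_i,\nabla_u\ell_i\nabla^2f(\tilde x_i)\big\rangle,\\
R_3(f)&=-\frac1{2n}\sum_{i=1}^n\big\|B_i^\top H_i^{-1/2}\big\|^2_{A_i^{-1}},&
R_4(f)&=\frac1{2n}\sum_{i=1}^n\big\langle\Sigma^{(i)}_{\tilde y\tilde y},\nabla^2_{yy}\ell_i\big\rangle .
\end{aligned}$$

The original statement contains the same inverses and square roots, and takes their existence for granted. However, $A_i$ is singular whenever $n\le d$, and $H_i$ is always singular for the cross-entropy. The next result covers both cases.

**Corollary 4.** *Suppose only that every $H_i$ is positive semidefinite, and read negative powers of $H_i$ and $A_i$ as powers of their pseudoinverses. Then (8) holds after adding to its right side*
$$R_0(f)=\frac1n\sum_{i=1}^n\big\langle D_i,(I-H_iH_i^+)B_i\big\rangle .$$
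*For the squared error, logistic and cross-entropy losses, $R_0(f)=0$ for every training set and every $f$.*

## 5 Discussion

**Relation to earlier work.** The closest work is Carratino et al. (2022), whose proof is the only earlier one we know for these statements. That proof is also elementary. We keep its outline, which is to exchange the parents, compute second moments and complete a square. What we remove are the auxiliary constructions and calculations in Table 1.

The individual devices are not new. The weight $\max(\lambda,1-\lambda)$ appears in the MixMatch algorithm (Berthelot et al., 2019). Huszár (2017) and Archambault et al. (2019) exchange the parents in order to eliminate label mixing. Yao et al. (2022, Appendix B.2.2) split the overall covariance of a mixed sample into one contribution per parent, and our proof of Lemma 2 does the same with one parent held fixed. The change of variables in the proof of Theorem 3 is the usual whitening of generalized least squares.

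Zhang et al. (2021), Park et al. (2022) and Zou et al. (2023) give other expansions of the Mixup risk, some of which assume centered inputs. They treat losses of the form $h(u)-y^\top u$ and expand at the original examples. Theorems 1 and 3 are different statements, since they allow general losses and are centered at the shrunk examples.

**Other mixing laws and other noise.** The Beta law serves only to identify the distribution of $\max(\lambda,1-\lambda)$. All four results therefore hold for any law of $\lambda$ on $[0,1]$, with $\theta$ defined as this maximum. The proof of Theorem 3 uses only the first two moments of the noise, so it applies to any centered perturbation with covariance (6).

**Degenerate and nonconvex losses.** The term $R_0$ cannot be dropped for every loss. Take $c=d=1$, $\ell(y,u)=-yu$, $f(x)=x$, and the two examples $\pm(1,1)$. Then $H_i=0$, $D_i=1$ and $B_i=-(\sigma^2+\gamma^2)$, so $R_0(f)=-(\sigma^2+\gamma^2)\ne0$.

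If $H_i$ is invertible but has a negative eigenvalue, it has no real symmetric square root. The proof of Theorem 3 still applies with a complex symmetric root, provided the trace expressions of Section 2 are read without complex conjugation.

## 6 Conclusions

The description of Mixup as regularized ERM follows from a reflection, an orthogonal decomposition and the expansion of a square. The argument needs neither a Beta law nor an invertible input covariance. It also justifies the penalty formula, read with pseudoinverses, for the cross-entropy loss.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $\varphi(t)=n^{-2}\sum_{i,j}G(tz_i+(1-t)z_j)$. Exchanging $i$ and $j$ gives $\varphi(t)=\varphi(1-t)$. The density of $\lambda$ is symmetric about $\frac12$, so $\max(\lambda,1-\lambda)$ has the law of $\theta$. Hence
$$\mathcal E^{\rm Mixup}(f)=\mathbb E\,\varphi(\lambda)=\mathbb E\,\varphi\big(\max(\lambda,1-\lambda)\big)=\mathbb E\,\varphi(\theta).$$
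This is (4), because (2) and (3) add up to $\theta z_i+(1-\theta)z_j$. Both terms of (5) have mean zero, since $\mathbb E\theta=\bar\theta$ and $v_j$ is centered and independent of $\theta$. ∎

### A.2 Proof of Lemma 2

Given $\theta$, the first term of (5) is constant and the second has mean zero. The cross terms therefore have zero expectation, and
$$\mathbb E\,\zeta_i\zeta_i^\top=\sigma^2v_iv_i^\top+\frac{\gamma^2}n\sum_{k=1}^nv_kv_k^\top .$$
This is (6), because $v_k=(\tilde z_k-\bar z)/\bar\theta$. ∎

### A.3 Proof of Theorem 3

Take expectations in (7), using $\mathbb E\zeta_i=0$ and (6), and average over $i$. The first line gives the empirical risk in (8), and the second gives $R_2+R_4$.

For the third line, fix $i$, drop it from the notation, and put
$$U=H^{1/2}DA^{1/2},\qquad V=H^{-1/2}BA^{-1/2}=-H^{1/2}JA^{1/2}.$$
By cyclicity of the trace, $\|U\|_F^2=\langle A,D^\top HD\rangle$ and $\langle U,V\rangle=\langle D,B\rangle$. Since $(\nabla^2_{yu}\ell)^\top=\nabla^2_{uy}\ell$, the third line has expectation
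$$\tfrac12\langle A,D^\top HD\rangle+\langle D,B\rangle=\tfrac12\|U\|_F^2+\langle U,V\rangle=\tfrac12\|U+V\|_F^2-\tfrac12\|V\|_F^2 .$$
By the definition of the weighted norm, $\|U+V\|_F^2=\|(D-J)^\top H^{1/2}\|_A^2$ and $\|V\|_F^2=\|B^\top H^{-1/2}\|^2_{A^{-1}}$. Averaging over $i$ gives $R_1+R_3$. ∎

### A.4 Proof of Corollary 4

With pseudoinverses, the only change in A.3 is that $\langle U,V\rangle=\langle D,HH^+BAA^+\rangle$.

If $Aw=0$, then $\mathbb E(\delta^\top w)^2=0$, so $Bw=\nabla^2_{uy}\ell\;\mathbb E[\varepsilon\,\delta^\top w]=0$. Thus $BAA^+=B$, and
$$\langle D,B\rangle=\langle U,V\rangle+\langle D,(I-HH^+)B\rangle .$$
The last term averages to $R_0$.

For the squared error, $H=I$. For the logistic loss, $H=e^u/(1+e^u)^2>0$ with $u=f(\tilde x_i)$. In both cases $I-HH^+=0$.

For the cross-entropy, $H=\operatorname{diag}(p)-pp^\top$, where $p$ is the softmax of $f(\tilde x_i)$. We have $w^\top Hw=\sum_kp_k(w_k-p^\top w)^2$ and every $p_k$ is positive. So $H$ is positive semidefinite, and its kernel is spanned by the all-ones vector $\mathbf 1$. The coordinates of each centered label sum to zero, so (5) gives $\mathbf 1^\top\varepsilon=0$. Since $B=-\mathbb E\,\varepsilon\delta^\top$, we get $\mathbf 1^\top B=0$, that is, $(I-HH^+)B=0$. ∎
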